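# Sharp Measurement Counts for Tame and Quasianalytic Joint Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor network observing an event with $K$ degrees of freedom produces data on a joint manifold. It can compress these data by adding random projections computed at the individual sensors. The standard guarantees for this scheme depend on the curvature of the joint manifold, which the individual sensors do not control and which is undefined for images with edges. We determine the number of measurements without any curvature or volume hypothesis, uniformly over the placement and gains of the sensors.

For every sensor model definable in an o-minimal structure, including cameras with edges and occlusion, $(2K+o(1))\ln n/I(\epsilon)$ Gaussian measurements preserve all distances in a network of $n$ channels to within $1\pm\epsilon$. Here $I(\epsilon)\sim\epsilon^2$ is explicit, and for small $\epsilon$ the constant is attained by sparse vectors. If the model is also smooth and the structure is polynomially bounded, then $2K+1$ measurements give an embedding whose distortion is bounded independently of the number of sensors. A Denjoy–Carleman smoothness class has this property exactly when it is quasianalytic; every other such class contains a model that needs $\Omega(n)$ measurements. Finally, universal linear fusion of a definable model needs either boundedly many measurements or $\Theta(\log n)$.

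## 1 Introduction

When $J$ sensors each record $N$ numbers about one event, the network holds $n=JN$ numbers that may depend on only a few parameters. Davenport, Hegde, Duarte and Baraniuk [1] model the concatenated readings as a point on a $K$-dimensional *joint manifold*. They propose that each sensor multiply its own data by a random matrix and that the network add the results. The sum is a random projection of the joint manifold, and they predict that a projection of dimension $O(K\log n)$ preserves its geometry.

Their argument bounds the condition number of the joint manifold by that of its worst component, and then applies an embedding theorem for smooth manifolds [2]. There are two difficulties. First, the bound fails in general: two straight lines matched by a nonlinear diffeomorphism have a curved joint manifold. Second, images of moving objects with edges do not form differentiable manifolds [3]. Later embedding theorems [4, 5] also depend on condition number and volume, so they do not settle how the cost of fusion grows with the network.

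We answer this question by making assumptions on the function that describes a sensor, and none on the geometry of the joint manifold. We call this function *tame* if it is definable in an o-minimal structure. There are three main results.

- Every tame model obeys the logarithmic law, with a universal leading constant that cannot be improved (Theorem 4.1). Asymptotically, no tame scene with $K$ parameters is harder to embed than $K$ point sources.
- For smooth models in a polynomially bounded structure, $2K+1$ measurements suffice for any number of sensors (Theorem 4.2). Among the Denjoy–Carleman classes, quasianalyticity is the exact dividing line between $2K+1$ and $\Omega(n)$ measurements (Theorem 4.3).
- No tame model has a cost strictly between bounded and logarithmic (Theorem 4.4). In the bounded case, fusion can also retain the noise tolerance of the full network (Corollary 4.1).

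The closest earlier work on the first result is that of Zhang and Kileel [6]. They bound covering numbers of algebraic and semialgebraic sets without using reach, and obtain sketches of logarithmic size. The order $K\log n$ is also what Vapnik–Chervonenkis theory gives. Our contribution is the exact constant for all tame models, which we obtain by adapting the lower-envelope argument of Halperin and Sharir [7, 8].

The count $2K+1$ is familiar for injectivity [9], including for analytic experiments [10] and analytic inverse problems [11]. It also gives a bi-Lipschitz projection of any one fixed semialgebraic set [12]. These results do not bound the distortion uniformly as sensors are added, moved or rescaled. Our proof uses the sensitivities of Langberg and Schulman [13]. The obstruction we exclude, a large identity submatrix, is a real-valued relative of the non-redundancy of Brakensiek and Guruswami [14]. To exclude it we use the combination of Noetherianity and Weierstrass preparation due to Denef and van den Dries [15]. Preparation can fail in quasianalytic classes [16], so we apply it to formal series and transfer the conclusion through a valued field.

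Section 2 introduces the models. Section 3 studies their secant directions, Section 4 derives the measurement counts, and Section 5 discusses limitations.

## 2 Tame joint manifolds

We begin by separating the physics of a sensor from the layout of a network.

**Definition 2.1.** A **sensor model** is a function $f:\Theta\times S\to\mathbb R$, where $\Theta\subset\mathbb R^K$, $S\subset\mathbb R^Q$ and $K\ge1$. A **network** with $n$ channels consists of settings $s_1,\dots,s_n\in S$ and gains $w_1,\dots,w_n\in\mathbb R$. Its **joint manifold** is
$$\mathcal M^*=\{x(\theta):\theta\in\Theta\},\qquad x(\theta)=\big(w_jf(\theta,s_j)\big)_{j=1}^n .$$

A channel is one scalar reading. For a pixel, the setting lists the pose of the camera and the position and size of the pixel. We do not require that $x$ be injective or that $\mathcal M^*$ be a manifold in the strict sense. Parameter spaces such as rotation groups are therefore included, by placing finitely many charts side by side in $\mathbb R^K$.

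**Definition 2.2.** The **secant set** $T$ consists of the vectors $(x-x')/\|x-x'\|$ for distinct $x,x'\in\mathcal M^*$. We assume it is nonempty. An $M\times n$ matrix $\Phi$ is an **$\epsilon$-isometry** if $\big|\|\Phi u\|-1\big|\le\epsilon$ for all $u\in T$. Its **distortion** is $\sup_T\|\Phi u\|/\inf_T\|\Phi u\|$.

A *Gaussian matrix* has independent centered normal entries of variance $1/M$. Since $\Phi x$ is a sum over blocks of columns, it can be computed by the additive scheme of [1].

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^d$, called *definable*. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ must be finite unions of points and intervals. A function is definable if its graph is. The structure is *polynomially bounded* if every definable function of one variable grows at most polynomially at infinity. We use cell decomposition, uniform bounds on numbers of connected components, and definable choice as in [17].

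**Definition 2.3.** A model is **tame** if it is definable in an o-minimal structure. It is **quasianalytic** if, in addition, the structure is polynomially bounded, $\Theta$ and $S$ are compact, and $f$ extends to a definable $C^\infty$ function on a neighborhood of $\Theta\times S$.

For example, suppose that image intensity is a bounded semialgebraic function of the scene parameters, the camera pose and the image point. This allows edges, occlusion and shadows. The integral of the intensity over a variable rectangular pixel is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [18, 19]. Thus one tame model describes these cameras at all resolutions.

A model that is real analytic near a compact box is quasianalytic [17]. More generally, let $1=q_0\le q_1\le\cdots$ be a log-convex sequence. The *Denjoy–Carleman class* $\mathcal C\{q\}$ on a box consists of the functions that, for some $A$, satisfy $|\partial^\alpha f|\le A^{|\alpha|+1}|\alpha|!\,q_{|\alpha|}$ near the box for all $\alpha$. Rolin, Speissegger and Wilkie [20] proved that if
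$$\sum_{l\ge1}\frac{q_{l-1}}{l\,q_l}=\infty, \tag{1}$$
then these functions generate a polynomially bounded o-minimal structure. They therefore give quasianalytic models.

Throughout, $C$ and $c$ denote positive constants that may depend on the model but never on the network. For $D\subset\mathbb R^n$, let $\mathcal N(D,\delta)$ be the least size of a $\delta$-net in $D$. Let $\omega(D)=\mathbb E\sup_{v\in D}\langle g,v\rangle$ be its Gaussian width. We need three standard facts.

**(F1)** Any $m$ members of a definable family of subsets of $\mathbb R^d$ determine at most $Cm^d$ membership patterns [21].

**(F2)** Let $\mathcal R$ be a family of events in a probability space $(X,\nu)$ with at most $C_0m^d$ traces on any $m$ points, where $d>1$. A subfamily whose pairwise symmetric differences have measure at least $\eta$ has at most $C\eta^{-d}$ members [22, 23]. The empirical measure $\nu_m$ of $m$ independent points satisfies $\mathbb E\sup_{\mathcal R}|\nu_m-\nu|\le C/\sqrt m$ [24]. Here $C$ depends only on $C_0$ and $d$.

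**(F3)** If $D$ lies in the ball of radius $r$ about the origin, then $\omega(D)\le C\int_0^{2r}\sqrt{\ln\mathcal N(D,t)}\,dt$. For Gaussian $\Phi$, with probability at least $1-e^{-t^2/2}$,
$$\sqrt M\sup_D\|\Phi v\|\le r(\sqrt M+t)+\omega(D).$$
If $D$ lies in the unit sphere, then $\sqrt M\inf_D\|\Phi v\|\ge\sqrt{M-1}-\omega(D)-t$ with the same probability [24, 25].

## 3 Secants of tame joint manifolds

It is convenient to work with a general *kernel* $h:Z\times S\to\mathbb R$, where $Z\subset\mathbb R^p$. Tame and quasianalytic kernels are defined as in Definition 2.3. For a given network, put
$$F(z)=\big(w_jh(z,s_j)\big)_{j=1}^n,\qquad T_h=\{F(z)/\|F(z)\|:F(z)\ne0\}.$$
The *secant kernel* of a model is $h(\theta,\theta',s)=f(\theta,s)-f(\theta',s)$. It has $p=2K$ and $T_h=T$. Following [13], set
$$\sigma_j=\sup_{u\in T_h}u_j^2,\qquad \Sigma=\sum_j\sigma_j .$$
Note that $1\le\Sigma\le n$.

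### 3.1 Covering numbers

The normalization in $T_h$ introduces an extra parameter, so (F1) alone gives the exponent $p+1$. The next lemma removes that parameter. The counting in its proof is the argument of [7, 8], which we give in full because our functions are only definable and may be discontinuous.

**Lemma 3.1.** *Let $g_1,\dots,g_m$ belong to a fixed definable family of functions $\mathbb R^p\to\mathbb R$, and let $k\ge1$ and $\gamma>0$. Among the sets $\{j:g_j(z)>a\}$ with $(z,a)\in\mathbb R^{p+1}$, at most $C_\gamma k^{p+1}m^{p+\gamma}$ have $k$ or fewer elements.*

*Proof.* *Step 1: smoothing.* Composing with $t/(1+|t|)$, we may assume $|g_j|<1$. Fix one witness $(z,a)$ for each set, and raise $a$ slightly so that no $g_j(z)$ equals $a$. Any modification that is small at these finitely many witnesses preserves all the sets.

Decompose $\mathbb R^p$ into cells on which $g_j$ is continuous, uniformly in the family. Each cell $D$ is locally closed, so as $\rho\downarrow0$ it is exhausted by the compact sets
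$$\{z\in D:\|z\|\le1/\rho,\ \operatorname{dist}(z,\overline D\setminus D)\ge\rho\}.$$
Redefine $g_j$ to be $1$ outside the union of these sets. The result is lower semicontinuous, and for small $\rho$ it is unchanged at the witnesses. Its Lasry–Lions regularization
$$z\mapsto\sup_{z'}\inf_{z''}\Big(g_j(z'')+\frac{\|z'-z''\|^2}{2\mu}-\frac{\|z-z'\|^2}{\mu}\Big)$$
is $C^1$ and converges to it pointwise as $\mu\downarrow0$ [26].

Finally, add small generic constants to these functions. The critical values of a definable $C^1$ map have measure zero, so we may assume that every collection of graphs meets transversally. All these operations are definable. The new functions thus lie in one enlarged definable family of $C^1$ functions.

*Step 2: reduction to vertices.* A *vertex* is a point on $p+1$ graphs. The *depth* of a point is the number of graphs strictly above it. Different witnesses lie in different components of the complement of the graphs.

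For each such component, choose a point of its closure that lies on as many graphs as possible. Either this point is a vertex of depth at most $k$, or it lies on at most $p$ graphs. In the second case, transversality and maximality show that the closure contains a whole connected component of the intersection of those graphs. There are $O(m^p)$ such intersection components. At most $2^{p+1}$ components of the complement meet at any point. It therefore suffices to count vertices of depth at most $k$.

*Step 3: a recurrence.* Through each vertex pass $p+1$ curves, each the intersection of $p$ graphs. Choose a linear function $\ell(z)$ with nonzero derivative along each of these curves at each vertex. The *index* of a vertex is the number of vertices of the same $p+1$ graphs at which $\ell$ is larger. It is at most a constant $r_0$.

Let $V_r(m)$ be the largest possible number of vertices of depth $0$ and index at most $r$. The maximum is over transversal lists of at most $m$ functions from the enlarged family and all such $\ell$. Put $V_{-1}=0$ and $V=V_{r_0}$.

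Fix an integer $L\ge1$ and set $m'=p+1+m/L$. As in [27], keep each function independently with probability $1/(2L)$. A vertex of depth at most $L$ becomes a vertex of depth $0$ in a sample of size at most $m'$ with probability at least $\frac14(2L)^{-p-1}$. Its index does not change. Hence
$$\#\{\text{vertices of depth}\le L\text{ and index}\le r\}\le CL^{p+1}V_r(m'). \tag{2}$$

Now let $v$ be a vertex of depth $0$ and index at most $r$, and label its functions $g_0,\dots,g_p$. By transversality, there is a unique direction $d_j\in\mathbb R^p$ along which the other $p$ functions have a common derivative and the derivative of $g_j$ is larger by one. Also $\sum_jd_j=0$, so $\ell(d_j)>0$ for some $j$.

Follow the curve formed by the other $p$ graphs from $v$ in the direction $d_j$. Initially it lies strictly below the graph of $g_j$. Removing the critical points of $\ell$ splits this curve into $O(1)$ arcs on which $\ell$ is strictly monotone. Continue along the arc through $v$ until the first of the following events.

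- *The arc ends.* Then $v$ is its last vertex of depth $0$. This accounts for $O(m^p)$ vertices $v$.
- *We meet $L$ vertices while remaining strictly below $g_j$.* Their depths lie between $1$ and $L$. Each of them determines $v$ up to the $p+1$ choices of curve, since $v$ is the last preceding vertex of depth $0$.
- *We return to the graph of $g_j$.* We are then at a vertex of depth at most $L$ and index at most $r-1$. It determines $v$ up to $O(1)$ choices.

Using (2), we obtain
$$V_r(m)\le Cm^p+CL^pV(m')+CL^{p+1}V_{r-1}(m').$$

Let $\alpha_r=\max\{p,\limsup_m\ln V_r(m)/\ln m\}$, so that $\alpha_{-1}=p$ and $\alpha_r\le p+1$. Suppose that $\alpha=\alpha_{r_0}>p$, and take the least $r$ with $\alpha_r=\alpha$. With $L=\lceil m^\eta\rceil$ the recurrence gives
$$\alpha\le\max\{p,\ \eta p+(1-\eta)\alpha,\ \eta(p+1)+(1-\eta)\alpha_{r-1}\},$$
which is false for small $\eta>0$. Thus $V(m)\le C_\gamma m^{p+\gamma}$, and (2) with $L=k$ finishes the proof. ∎

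**Proposition 3.1.** *Let $h$ be tame. For every network and $0<\delta\le2$,*
$$\mathcal N(T_h,\delta)\le C(\Sigma/\delta^2)^{p+1}. \tag{3}$$
*Moreover, for fixed $\delta$ and uniformly over networks with $n$ channels,*
$$\mathcal N(T_h,\delta)\le n^{p+o(1)}. \tag{4}$$

*Proof.* Let $X=\{(j,t):0<|t|\le\sigma_j\}$, and let $\nu$ be length measure divided by $2\Sigma$. For $u\in T_h$, let $R_u$ consist of the pairs $(j,t)$ with $t$ strictly between $0$ and $u_j|u_j|$. Then
$$\nu(R_u)=\frac1{2\Sigma},\qquad \nu(R_u\triangle R_{u'})=\frac1{2\Sigma}\sum_j\big|u_j|u_j|-u_j'|u_j'|\big|\ge\frac{\|u-u'\|^2}{4\Sigma}.$$
If $u=F(z)/\|F(z)\|$, then
$$(j,t)\in R_u\iff F_j(z)|F_j(z)|/t>a,\qquad\text{where }a=\|F(z)\|^2. \tag{5}$$
The functions $F_j|F_j|/t$, extended by zero outside $Z$, belong to one definable family. Treating $a$ as a free variable, (F1) shows that the sets $R_u$ have $O(m^{p+1})$ traces on $m$ points. Now (F2) bounds every $\delta$-separated set $\mathcal U\subset T_h$ by the right side of (3). A maximal such set is a $\delta$-net, which proves (3).

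In particular, $|\mathcal U|\le n^{p+2}$ for large $n$. Draw $m=\lceil B\Sigma\ln n\rceil$ independent points from $\nu$. For distinct $u,u'\in\mathcal U$, they all miss $R_u\triangle R_{u'}$ with probability at most $n^{-B\delta^2/4}$. A given $R_u$ contains more than $2B\ln n$ of them with probability at most $n^{-B/6}$.

For $B=B(p,\delta)$ large, some sample therefore gives all the sets $R_u$, $u\in\mathcal U$, distinct traces of size at most $2B\ln n$. By (5), Lemma 3.1 counts these traces. Since $m=O(n\ln n)$, this gives (4). ∎

### 3.2 Isolation

By (3), the covering numbers stay bounded whenever $\Sigma$ does. There is only one way for $\Sigma$ to be unbounded.

**Definition 3.1.** A **$(k,\eta)$-configuration** for $h$ consists of points $z_1,\dots,z_k\in Z$ and $s_1,\dots,s_k\in S$, together with reals $a_i,b_j$, such that
$$|a_ib_jh(z_i,s_j)-\delta_{ij}|\le\eta\quad\text{for all }i,j.$$
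The kernel is **isolating** if such configurations exist for all $k$ and all $\eta>0$. A model is isolating if its secant kernel is.

A moving edge $f(\theta,s)=\mathbf 1\{s\le\theta\}$ is isolating, since a small displacement can change any one chosen channel and no other.

A *selection matrix* is a matrix with at most one nonzero entry in each row. It retains some channels and rescales them.

**Proposition 3.2.** *Let $h$ be tame and not isolating. Then every network satisfies $\Sigma\le C$ and $\omega(T_h)\le C$. For $0<\epsilon<1$, there is a selection matrix $R$ with at most $C/\epsilon^2$ rows such that $\big|\|Ru\|-1\big|\le\epsilon$ on $T_h$.*

*Proof.* Discard the channels with $\sigma_j=0$. Choose $u^j\in T_h$ with $(u^j_j)^2\ge\sigma_j/2$, and draw $j_1,j_2,\dots$ independently with probabilities $\sigma_j/\Sigma$.

Suppose that no $(k,\eta)$-configuration exists. The $k\times k$ matrix $H_{ab}=u^{j_a}_{j_b}/\sqrt{\sigma_{j_b}}$ is obtained by rescaling the rows and columns of a matrix of values of $h$. It satisfies
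$$H_{aa}^2\ge\tfrac12,\qquad \mathbb E\sum_{a\ne b}H_{ab}^2=\frac{k(k-1)}{\Sigma}.$$
For some draw, dividing each row by its diagonal entry gives a $(k,k\sqrt{2/\Sigma})$-configuration. Hence $\Sigma\le2k^2/\eta^2$. The width bound follows from (3) and (F3).

Let row $a$ of $R$ select channel $j_a$ and multiply it by $(\Sigma/(m\sigma_{j_a}))^{1/2}$, for $a\le m$. Extend each $j_a$ to a point $(j_a,t_a)$ with law $\nu$. Then $\|Ru\|^2$ is the conditional expectation of $2\Sigma\,\nu_m(R_u)$ given the indices. By Jensen's inequality and (F2),
$$\mathbb E\sup_{u\in T_h}\big|\|Ru\|^2-1\big|\le C\Sigma/\sqrt m .$$
Taking $m$ of order $\epsilon^{-2}$ proves the last claim. ∎

### 3.3 Quasianalytic kernels

We now show that smoothness prevents isolation in a polynomially bounded structure. Approximating $h$ by a fixed polynomial does not help, because the row and column scalings can magnify any error. We first prove an exact statement about formal series.

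Let $\mathbb K\supset\mathbb R$ be a field that is complete for a non-archimedean absolute value $|\cdot|_*$, trivial on $\mathbb R$. Write $\mathcal O=\{|a|_*\le1\}$ and $\mathfrak m=\{|a|_*<1\}$. Consider a series
$$G\in\mathbb R[\lambda][[z,t]],$$
where $z=(z_1,\dots,z_p)$, and $t$ and $\lambda$ are finite tuples of variables. Substituting elements of $\mathfrak m$ for $z$ and $t$, and elements of $\mathcal O$ for $\lambda$, is a ring homomorphism into $\mathcal O$. In particular, invertible series take values of absolute value one.

An *instance* of $G$ is a function $z\mapsto\kappa\,G(z,t,\lambda)$ on $\mathfrak m^p$, where $\kappa\in\mathbb K$ and $t,\lambda$ are given such values. Write $z=(z',y)$, with $y$ the last coordinate.

**Lemma 3.2.** *Let $p\ge1$. There are finitely many pairs $(\tau,P)$, where $\tau$ is a bijection of $\mathfrak m^p$ and $P\in\mathbb R[\lambda'][[z',t']][y]$ is polynomial in $y$, with the following property. For each instance $F$ of $G$, there are a pair and an instance $\tilde F$ of $P$ such that $|F\circ\tau|_*=|\tilde F|_*$ on $\mathfrak m^p$.*

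*Proof.* Write $G=\sum_\alpha a_\alpha z^\alpha$ over the Noetherian ring $\mathbb R[\lambda][[t]]$. For some $d\ge1$, the $a_\alpha$ with $|\alpha|<d$ generate the ideal of all the coefficients. Thus
$$G=\sum_{|\alpha|<d}a_\alpha\,(z^\alpha+H_\alpha),$$
where each series $H_\alpha$ has only terms of degree at least $d$ in $z$.

The zero instance is covered by $\kappa=0$. Any other instance is a multiple of $\sum c_\alpha(z^\alpha+H_\alpha)$ with $\max|c_\alpha|_*=1$. Let $e$ be the least degree $|\alpha|$ at which $|c_\alpha|_*=1$.

The form $\sum_{|\alpha|=e}c_\alpha z^\alpha$ is nonzero modulo $\mathfrak m$, and the residue field has characteristic zero. The form therefore takes a unit value at some point $(\xi,1)$ with $\xi\in\{0,\dots,d\}^{p-1}$. Substitute $\tau(z',y)=(z'+\xi y,y)$ and divide by that unit. We obtain
$$\sum_{|\beta|<d}c'_\beta z^\beta+\sum_{|\alpha|<d}c''_\alpha\,H_\alpha\circ\tau,\qquad c'_\beta,c''_\alpha\in\mathcal O .$$
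The coefficient of the monomial $y^e$ is $1$, and those of $1,y,\dots,y^{e-1}$ lie in $\mathfrak m$.

Replace these $e$ small coefficients by new variables, appended to $t$. Keep the coefficient $1$, and replace all other $c'_\beta$ and $c''_\alpha$ by new variables, appended to $\lambda$. The resulting series $G'$ depends only on $(e,\xi)$, for which there are finitely many choices. The function $F\circ\tau$ is an instance of $G'$.

The ring $B=\mathbb R[\lambda'][[z',t']]$ is complete for the ideal $\mathfrak a=(z',t')$. We can write $G'=L+y^eW$, where $L\in\mathfrak a[y]$ has degree less than $e$ and $W$ is a unit of $B[[y]]$.

We finish with the usual proof of Weierstrass preparation. Let $\partial$ discard the terms of degree less than $e$ in $y$ and divide by $y^e$. The map $U\mapsto W^{-1}(1-\partial(UL))$ is an $\mathfrak a$-adic contraction. Its fixed point $U$ is congruent to $W^{-1}$ modulo $\mathfrak a$, so it is a unit. It satisfies $\partial(UG')=1$. Hence $P=UG'$ is a polynomial in $y$ whose values have the same absolute value as those of $G'$. ∎

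**Lemma 3.3.** *For every $G$ there is an integer $m$ with the following property. Any finite list $F_1,\dots,F_n$ of instances of $G$ has an index set $I$ with $|I|\le m$ such that*
$$\max_{i\in I}|F_i(z)|_*=\max_{j\le n}|F_j(z)|_*\qquad\text{for all }z\in\mathfrak m^p .$$

*Proof.* We use induction on $p$, allowing any number of variables $t$ and $\lambda$. For $p=0$, keep one element of largest absolute value.

For $p\ge1$, divide the list among the pairs of Lemma 3.2. It suffices to treat each part separately and take the union of the index sets. We may therefore assume
$$F_j(z',y)=\sum_{l=0}^eA_{jl}(z')\,y^l,\qquad A_{jl}(z')=\kappa_jP_l(z',t_j,\lambda_j),$$
for fixed series $P_0,\dots,P_e$.

Take a nonempty set $L\subset\{0,\dots,e\}$ of $r$ columns. All $r\times r$ minors of $A(z')$ in these columns are instances of the single series
$$\det\big(P_l(z',t^{(a)},\lambda^{(a)})\big)_{1\le a\le r,\ l\in L}.$$
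This series has more parameters, but only $p-1$ variables $z'$. By induction, there are boundedly many $r$-tuples of rows among which a largest minor is found at every $z'$. Let $I$ contain all rows in these tuples, for all $L$.

Fix $z'$ with $A(z')\ne0$; otherwise there is nothing to prove. Choose $L$ to index a basis of the column space. One of the retained tuples $(i_1,\dots,i_r)$ gives a largest minor in these columns, and this minor is nonzero.

By Cramer's rule, each row of $A(z')$, restricted to $L$, is a combination of rows $i_1,\dots,i_r$. The coefficients are ratios of minors, so they lie in $\mathcal O$. The columns in $L$ span all the others, so the same relation holds for the full rows. Thus $F_j(z',y)$ is an $\mathcal O$-linear combination of the $F_{i_a}(z',y)$ for every $y$. The ultrametric inequality completes the proof. ∎

We can now return to real functions.

**Theorem 3.1.** *A quasianalytic kernel is not isolating.*

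*Proof.* Let $\mathcal H$ be the field of germs at $0^+$ of definable functions of one variable $\eta$. The structure is polynomially bounded, so each nonzero germ $g$ is asymptotic to $a\eta^r$ for some $a\ne0$ and $r\in\mathbb R$ [28]. Put $|g|_*=\exp(-r)$. This is a non-archimedean absolute value, trivial on $\mathbb R$. Let $\mathbb K$ be the completion of $\mathcal H$.

Fix $(z_0,s_0)\in Z\times S$. Let $G$ be the Taylor series of $h$ at this point, with $s-s_0$ playing the role of $t$. Let $k=m+1$, where $m$ comes from Lemma 3.3. We claim that for some $\eta>0$, no $(k,\eta)$-configuration has all its pairs $(z_i,s_i)$ within $\eta$ of $(z_0,s_0)$.

Suppose otherwise. Definable choice gives such a configuration as a definable function of $\eta$. We may then regard $z_i,s_j,a_i,b_j$ as having coordinates in $\mathcal H$. The coordinates of $z_i-z_0$ and $s_j-s_0$ are $O(\eta)$, so they lie in $\mathfrak m$.

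The Taylor remainder of order $l$ at $(z_i,s_j)$ is $O(\eta^{l+1})$, and so it tends to zero in $\mathbb K$ as $l\to\infty$. Hence
$$h(z_i,s_j)=G(z_i-z_0,s_j-s_0)\quad\text{in }\mathbb K,$$
even if the Taylor series diverges over $\mathbb R$. The instances $F_j=b_jG(\cdot,s_j-s_0)$ therefore satisfy
$$|a_iF_i(z_i-z_0)|_*=1>|a_iF_j(z_i-z_0)|_*\qquad(j\ne i).$$
Each of the $m+1$ instances is the unique largest one at some point. This contradicts Lemma 3.3 and proves the claim.

Cover the compact set $Z\times S$ by finitely many of these neighborhoods, with parameters $(k_1,\eta_1),\dots,(k_b,\eta_b)$. A $(\sum_a k_a,\min_a\eta_a)$-configuration would have $k_a$ of its pairs $(z_i,s_i)$ in the $a$-th neighborhood for some $a$. Restricting to those pairs contradicts the claim. ∎

## 4 Joint manifolds for network-scalable fusion

### 4.1 Tame sensors

We first give the logarithmic law. For $0<\epsilon<1$, set
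$$I(\epsilon)=\epsilon+\epsilon^2/2-\ln(1+\epsilon)=\epsilon^2+O(\epsilon^3).$$

**Theorem 4.1.** *Let $f$ be a tame model, and fix $0<\epsilon<1$ and $\gamma>0$. A Gaussian matrix with*
$$M\ge\frac{(2K+\gamma)\ln n}{I(\epsilon)}$$
*rows is an $\epsilon$-isometry with probability tending to $1$ as $n\to\infty$, uniformly over networks with $n$ channels.*

*The constant $2K$ cannot be reduced. There are a semialgebraic model, a sequence of networks and an $\epsilon_0(K)>0$ such that, for $\epsilon<\epsilon_0(K)$ and $0<\gamma<2K$, the probability tends to $0$ when $M=\lfloor(2K-\gamma)\ln n/I(\epsilon)\rfloor$.*

*Proof.* Choose $\epsilon'<\epsilon$ with $(2K+\gamma)I(\epsilon')>2K\,I(\epsilon)$. For a unit vector $u$, the chi-square Chernoff bounds give
$$P\big(\big|\|\Phi u\|-1\big|>\epsilon'\big)\le2e^{-MI(\epsilon')}.$$
For fixed $\delta\le1/2$, (4) provides a $\delta$-net of $T$ with $n^{2K+o(1)}$ points. With probability tending to $1$, $\Phi$ has error at most $\epsilon'$ on this net.

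Let $D=\{u-u':u,u'\in T,\ \|u-u'\|\le\delta\}$. Since $\mathcal N(D,t)\le\mathcal N(T,t/4)^2$, (3) and (F3) give $\omega(D)\le C\delta\sqrt{\ln n}$ once $n\ge1/\delta$. Also $M\ge\ln n$. By (F3), $\sup_D\|\Phi v\|\le C\delta$ with probability at least $1-e^{-M/2}$, where $C$ does not depend on $\delta$. Choosing $\delta\le(\epsilon-\epsilon')/C$ proves the first statement.

For the second, let $f(\theta,s)$ count the coordinates of $\theta\in[0,1]^K$ that lie in the interval $[s_1,s_2)$. Take $n$ disjoint intervals with unit gains, and form $k=2K$ groups of $\lfloor n/k\rfloor$ channels. Choose one channel in each group. Give it the value $k^{-1/2}$ in the first $K$ groups and $-k^{-1/2}$ in the others. All vectors obtained in this way lie in $T$.

Let $Y$ count those with $\|\Phi u\|>1+\epsilon$. By Cramér's theorem, $\mathbb EY=n^{\gamma+o(1)}$.

Two of the vectors that share $l$ channels have inner product $\rho=l/k$. If both are counted, then a sum of $M$ independent copies of $g^2+g'^2$ exceeds $2(1+\epsilon)^2M$, where $g,g'$ are standard normal with correlation $\rho$. The variance of $g^2+g'^2$ is $4(1+\rho^2)$. The Chernoff exponent of this event is therefore
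$$\frac{2\epsilon^2}{1+\rho^2}\,(1+o(1))\qquad\text{as }\epsilon\to0 .$$
For $0<\rho<1$ we have $(2-\rho)(1+\rho^2)=2-\rho(1-\rho)^2<2$. So for $\epsilon<\epsilon_0(K)$ and $1\le l<k$, both vectors are counted with probability at most $e^{-(2-\rho)MI(\epsilon)}$. The same bound holds directly for $l=k$.

There are $O(n^{(2-\rho)k})$ pairs sharing $l$ channels, so they contribute $O(n^{(2-\rho)\gamma})$ to the variance of $Y$. Pairs with $l=0$ are independent. Thus $\operatorname{Var}Y=o((\mathbb EY)^2)$, and $Y>0$ with probability tending to $1$. ∎

For the cameras of Section 2, about $2K\epsilon^{-2}\ln(JN)$ measurements therefore suffice as $JN\to\infty$. The complexity of the scene affects only lower-order terms.

### 4.2 Quasianalytic sensors

For quasianalytic models, the dependence on the network disappears.

**Theorem 4.2.** *Let $f$ be a quasianalytic model and let $0<\eta<1$. For every network, of any size, a Gaussian matrix with $2K+1$ rows has distortion at most*
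$$C\,\eta^{-1}\big(\ln(2/\eta)\big)^{K+1/2}$$
*with probability at least $1-\eta$. There is an analytic model for which matrices with $2K$ rows cannot achieve bounded distortion, even when chosen separately for each network.*

*Proof.* Let $h$ be the secant kernel, and define
$$h_2(z,\tilde z,a,\tilde a,s)=a\,h(z,s)+\tilde a\,h(\tilde z,s),\qquad a,\tilde a\in[-1,1].$$
This kernel is quasianalytic. Its set $T_2=T_{h_2}$ contains every normalized nonzero linear combination of two elements of $T$. By Theorem 3.1 and Proposition 3.2, $\omega(T_2)\le C$. There is also a selection matrix $R$, with a number $m$ of rows depending only on the model, such that $\frac12\le\|Rv\|\le\frac32$ on $T_2$.

We first show that
$$\mathcal N(T,\delta)\le C\delta^{-2K}\qquad(0<\delta\le1). \tag{6}$$
The vector $\hat u=Ru/\|Ru\|$ is a normalized secant of a network with $m$ channels. As a function of $(\theta,\theta')\in\mathbb R^{2K}$, it belongs to one definable family.

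Compare each coordinate of $\hat u$ with the multiples of $\delta/\sqrt m$ in $[-1,1]$. By (F1), these $O(1/\delta)$ comparisons give $O(\delta^{-2K})$ patterns. Two secants $u,u'$ with the same pattern satisfy $\|\hat u-\hat u'\|\le\delta$.

Put $v=u/\|Ru\|$ and $v'=u'/\|Ru'\|$. The bounds on $T_2$ give $\|v-v'\|\le2\delta$ and $\|v\|\ge2/3$. Hence $\|u-u'\|\le2\|v-v'\|/\|v\|\le6\delta$, which proves (6).

Rescale $\Phi$ to have standard normal entries; this does not change the distortion. By (F3), with probability at least $1-\eta/2$,
$$\sup_{T_2}\|\Phi v\|\le\Lambda:=C\sqrt{\ln(2/\eta)}.$$
For a fixed unit vector $u$, we have $P(\|\Phi u\|\le2\Lambda\delta)\le(2\Lambda\delta)^{2K+1}$. By (6), this event occurs somewhere on a minimal $\delta$-net with probability at most $C\Lambda^{2K+1}\delta$. Take $\delta=c\eta\Lambda^{-2K-1}$, so that this probability is at most $\eta/2$.

Outside the two exceptional events, every $u\in T$ satisfies $\Lambda\delta\le\|\Phi u\|\le\Lambda$. The distortion is then at most $1/\delta$, as claimed.

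For the last statement, let $\Theta$ consist of two disjoint copies of $[-1,1]^K$, and let $S$ have $2K+1$ points. Let the readings be $(\theta,0,0)$ on the first cube and $(0,\theta,w)$ on the second, in $\mathbb R^K\times\mathbb R^K\times\mathbb R$. Here $w\ne0$ is the gain of the last channel. As $w\to0$, the secant set becomes $\zeta$-dense in the sphere with $\zeta\to0$. A nonzero matrix with $2K$ rows has a kernel, so its distortion is at least $(1-\zeta)/\zeta$. ∎

Smoothness alone is not enough for this conclusion, and the amount required can be identified exactly.

**Theorem 4.3.** *If (1) holds, then every model of class $\mathcal C\{q\}$ on a box satisfies the distortion bound of Theorem 4.2. If (1) fails, there is a model of class $\mathcal C\{q\}$ on $[0,1]\times[0,1]$ with the following property. For every $n$ it has a network of $n$ channels on which any matrix of distortion $D$ has at least $n/(57D^2)$ rows.*

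*Proof.* The first statement follows from [20] and Theorem 4.2.

Suppose that the series (1) converges. For any summable sequence $a_0\ge a_1\ge\cdots>0$, there is a nonzero smooth $\phi\ge0$ supported in $[0,\sum a_l]$ with $|\phi^{(l)}|\le2^l/(a_0\cdots a_l)$ [29, Theorem 1.3.5]. Take $a_0=\zeta$ and $a_l=\min\{\zeta,q_{l-1}/(lq_l)\}$, with $\zeta$ small. After normalization, this gives bumps of height $1$ and arbitrarily short support satisfying
$$|\phi^{(l)}|\le C_\phi\,2^l\,l!\,q_l\qquad\text{for all }l. \tag{7}$$

For each $n$, choose such bumps $\phi_v$, $v\in\{0,1\}^n$, with disjoint supports in $[0,1]$. With $\mathbf 1=(1,\dots,1)$, put
$$\Gamma_n(\theta)=\frac{\theta}{2n}\mathbf 1+\sum_v v\int_0^\theta\phi_v .$$
Choose further bumps $\psi_{n,j}$, $1\le j\le n$, whose supports in $[0,1]$ are disjoint over all pairs $(n,j)$. Define
$$f(\theta,s)=\sum_{n\ge1}\kappa_n\sum_{j=1}^n\Gamma_{n,j}(\theta)\,\psi_{n,j}(s).$$
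Log-convexity gives $q_lq_{l'}\le q_{l+l'}$. By (7), $f$ belongs to $\mathcal C\{q\}$ if the $\kappa_n>0$ decrease fast enough. Placing channels at the peaks of the $\psi_{n,j}$, with gains $1/\kappa_n$, gives $x=\Gamma_n$.

Normalize $\Phi$ so that $\|u\|\le\|\Phi u\|\le D\|u\|$ on secants. The same bounds hold on tangent vectors, which include $v+\mathbf 1/(2n)$ for every $v\in\{0,1\}^n$. We may assume $D\le\sqrt n$, since otherwise the claim is trivial.

Taking $v=e_j$ and $v=0$ shows that each column of $\Phi$ has norm at least $1/2$. Every sign vector $b$ is a difference of two of these tangent vectors, so $\|\Phi b\|\le3D\sqrt n$. For standard normal $g\in\mathbb R^M$,
$$\frac n2\sqrt{\frac2\pi}\le\mathbb E\|\Phi^Tg\|_{\ell_1}=\mathbb E\max_b\langle g,\Phi b\rangle\le3D\sqrt{nM}.$$
Thus $M\ge n/(18\pi D^2)$. ∎

In this example every channel has positive derivative in $\theta$. The component manifolds are therefore line segments related by diffeomorphisms. Even perfectly conditioned components do not imply a logarithmic measurement count.

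### 4.3 Intermediate rates and noise

Call a random $M\times n$ matrix *universal* for a model if, for each network with $n$ channels, it is a $\frac12$-isometry with probability at least $\frac12$. Its distribution may be designed for the model, but may not depend on the settings or gains.

**Theorem 4.4.** *Let $f$ be a tame model.*

1. *If $f$ is not isolating, then a Gaussian matrix with $C$ rows is universal for every $n$. For $0<\epsilon<1$, every network has an $\epsilon$-isometry with at most $C\epsilon^{-4K-2}$ orthonormal rows. It also has one that is a selection matrix with at most $C\epsilon^{-2}$ rows.*
2. *If $f$ is isolating, then the least number of rows of a universal matrix is $\Theta(\log n)$. For every $n$ there is a network on which a $\frac12$-isometry with orthonormal rows needs at least $n/5$ rows, and a selection matrix that is a $\frac12$-isometry needs all $n$ channels.*

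*Proof.* In the first case, the Gaussian and selection statements follow from Proposition 3.2 and (F3). For orthonormal rows, project onto the span of an $\epsilon$-net of $T$, whose size is bounded by (3).

Now suppose that $f$ is isolating. Use the settings $s_j$ and gains $b_j$ of an $(n,\eta)$-configuration with $\eta$ small. The secant set then contains vectors as close as we wish to each of $e_1,\dots,e_n$.

For orthonormal rows, $M=\sum_j\|\Phi e_j\|^2\ge n/5$. For a selection matrix, the secant near $e_j$ forces column $j$ to have norm at most $2$. The columns are orthogonal, so $\|\Phi\|\le2$. If any column were zero, the secant near the corresponding basis vector would be mapped to a vector of norm less than $1/2$.

Theorem 4.1 gives a universal matrix with $O(\log n)$ rows. For the lower bound, form $k=\lfloor n/(M+1)\rfloor$ blocks of $M+1$ channels, and give any remaining channels gain zero. Let $v_i$ be independent uniform unit vectors supported on these blocks, independent of $\Phi$.

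Given a $(k,\eta)$-configuration, give block $i$ the common setting $s_i$ and the gain vector $b_iv_i$. As $\eta\to0$, these networks have secants converging to each $v_i$. Universality and the reverse Fatou lemma imply
$$P\big(\tfrac12\le\|\Phi v_i\|\le\tfrac32\text{ for all }i\big)\ge\tfrac12 .$$

Condition on $\Phi$, and let $\Phi_i$ be its $M\times(M+1)$ block. If $\|\Phi_i\|\le3$, the condition on $v_i$ fails within distance $1/7$ of a unit kernel vector. If $\|\Phi_i\|>3$, it fails within distance $1/7$ of a top singular vector. Such a cap has measure at least $15^{-M-1}$. Hence $(1-15^{-M-1})^k\ge\frac12$. This gives $k\le15^{M+1}$ and so $M\ge c\ln n$. ∎

Orthonormal rows matter because they leave white noise white, with the same variance. The first alternative therefore combines the two benefits sought in [1]: compression and tolerance to noise.

**Corollary 4.1.** *Let $f$ be tame and not isolating; in particular, $f$ may be quasianalytic. For $0<\epsilon<1$, every network has a matrix $\Phi$ with $M\le C\epsilon^{-4K-2}$ rows and the following property. Suppose that two classes $\mathcal A,\mathcal B\subset\mathcal M^*$ are at distance $\Delta$. Let $y=x+\xi$, where $x\in\mathcal A\cup\mathcal B$ and $\xi$ is white Gaussian noise of variance $\varsigma^2$. Then assigning $\Phi y$ to the nearer of $\Phi\mathcal A$ and $\Phi\mathcal B$ has error probability at most*
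$$\exp\Big(-\tfrac12\Big(\frac{(1-\epsilon)\Delta}{2\varsigma}-\sqrt M\Big)_+^2\Big).$$

*Proof.* Take the matrix with orthonormal rows from Theorem 4.4. The projected classes are at least $(1-\epsilon)\Delta$ apart, so an error requires $\|\Phi\xi\|\ge(1-\epsilon)\Delta/2$. The vector $\Phi\xi/\varsigma$ is standard normal in $\mathbb R^M$, and Gaussian concentration gives the bound. ∎

A two-point test shows that even with all $n$ channels, the worst-case error exponent is at most $(1+o(1))\Delta^2/(8\varsigma^2)$ as $\Delta/\varsigma\to\infty$. As sensors are added and $\Delta$ grows, a fixed number of fused measurements retains a fraction $(1-\epsilon)^2$ of this exponent.

## 5 Discussion

The growth in the cost of fusion is governed by how individual channels respond to the scene. Tameness gives the logarithmic law predicted in [1], with the same leading constant as for sparse signals. The logarithm is needed exactly when arbitrarily many channels can be isolated, as happens at a moving edge. Quasianalytic sensors cannot isolate channels, and for them the classical count $2K+1$ remains stable in every network.

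These results have limits. The constant in Theorem 4.2 comes from compactness and Noetherianity and is not explicit. The lower-order term in Theorem 4.1 also depends on the model. The lower bounds in Theorem 4.4 use the freedom to choose gains, so they do not classify networks with equal gains. The matrices of Corollary 4.1, unlike the Gaussian ones, must be computed for the given network. Finally, we have bounded the number of measurements and not the cost of recovering $\theta$ from them. Explicit constants and efficient decoders for particular optical and acoustic models are natural next steps.
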